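\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}

\title{The Exact Threshold for Non-Adaptive Group Testing\\ with Many Inhibitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group testing with inhibitors is considered for $n$ items, of which $d$ are defectives and $r$ are inhibitors. A test is positive exactly when it contains a defective and no inhibitor. For $d=o(r)$, Ganesan, Ebrahimi, Jaggi and Saligrama showed that $O(\frac{r^2}{d}\log n)$ non-adaptive tests classify all the items with vanishing error probability, and proved a lower bound that is smaller by a factor of $\log\frac rd$. We close this gap and determine the leading constant. If $d=n^{\alpha+o(1)}$ and $r=n^{\theta+o(1)}$ with $\theta<1$, the optimal number of tests is $(c^*(\alpha,\theta)+o(1))\frac{r^2}{d}\ln n$ for an explicit function $c^*$. The lower bound holds for every non-adaptive design. It is met by a design with $T$ tests that is decoded in time $O(nT)$, whereas i.i.d.\ designs do not always meet it. When only upper bounds $R$ and $D=o(R^2)$ on the numbers of inhibitors and defectives are known, with $R=n^{\theta+o(1)}$, the optimal number of tests is $(c^*(0,\theta)+o(1))R^2\ln n$.
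\end{abstract}

\section{Introduction}

In group testing, which goes back to Dorfman \cite{Dor}, a few defective items are sought in a large population by testing pools of items. A pooling design is non-adaptive if all its pools are fixed before any outcome is seen. Farach et al.\ \cite{FKKM} added a third kind of item, the inhibitor, which makes every test that contains it negative. This model is called group testing with inhibitors (GTI), and the task of finding both the defectives and the inhibitors is the sample classification problem (SCP). We ask how many non-adaptive tests solve SCP with vanishing error probability when the $r$ inhibitors greatly outnumber the $d$ defectives.

\begin{table}[h]
\centering
\caption{Non-adaptive tests for SCP, for $d=o(r)$ and for $D=o(R^2)$.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Known to the designer & Error & Lower bound & Upper bound\\
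\hline
\cite{CCF} & $r,d$ & zero & $\Omega(\frac{r^3}{\log r}\log n)$ & $O(r^3\log n)$\\
\hline
\cite{GEJS} & $r,d$ & vanishing & $\Omega(\frac{r^2}{d\log(r/d)}\log n)$ & $O(\frac{r^2}{d}\log n)$\\
 & $r\le R$, $d\le D$ & vanishing & $\Omega(\frac{R^2}{\log R}\log n)$ & $O(R^2\log n)$\\
\hline
\textbf{This work} & $r,d$ & vanishing & $(c^*(\alpha,\theta)-o(1))\frac{r^2}{d}\ln n$ & $(c^*(\alpha,\theta)+o(1))\frac{r^2}{d}\ln n$\\
 & $r\le R$, $d\le D$ & vanishing & $(c^*(0,\theta)-o(1))R^2\ln n$ & $(c^*(0,\theta)+o(1))R^2\ln n$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} lists the earlier bounds. Most work on GTI requires zero error. Chang, Chen and Fu \cite{CCF} showed that the number of tests is then essentially cubic in $r$. Later zero-error work includes the sublinear-time decoders of Bui et al.\ \cite{BKKE} and the error-tolerant designs for finding the defectives of Mizunuma and Fujiwara \cite{MF}. The closest work to ours is that of Ganesan, Ebrahimi, Jaggi and Saligrama \cite{GEJS}. They allowed a vanishing error probability and located the optimal number of tests to within a factor of order $\log\frac rd$. Logarithmic gaps also remain in the generalized model of \cite{GJS}, and we know of no later improvement of the bounds of \cite{GEJS}. Without inhibitors, the exact non-adaptive threshold was found by Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{CGHL}.

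In this paper we find the exact threshold for SCP. For $d=o(r)$, $d=n^{\alpha+o(1)}$ and $r=n^{\theta+o(1)}$, it is $c^*(\alpha,\theta)\frac{r^2}{d}\ln n$, where
\begin{equation}\label{eq:cstar}
c^*(\alpha,\theta)=\inf_{x>0,\ 0<s\le1}\ \max\left\{\frac{1-\theta}{x\,h(e^{-x})},\ \frac{(1-s)\alpha+s\theta}{x^2\left(1-(1-e^{-x})^s\right)}\right\}
\end{equation}
and $h$ is the binary entropy in nats. The variable $x$ is the mean number of inhibitors in a pool. The first term is the cost of the information needed to locate the inhibitors. The second is the cost of making every inhibitor affect some outcome. An inhibitor can fail to do so because few of its pools contain a defective, or because those pools contain other inhibitors. A design can make many items share the first risk, and $s$ balances the two risks.

The contributions are organized as follows.
\begin{itemize}
\item Section~\ref{sec:up} gives, for every $c>c^*$, a design with $T\le c\frac{r^2}{d}\ln n$ tests and an $O(nT)$-time decoder with vanishing error probability (Theorem~\ref{thm:up}).
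\item Section~\ref{sec:low} shows that no non-adaptive design has vanishing error probability when $c<c^*$ (Theorem~\ref{thm:low}). It also shows that i.i.d.\ designs can be strictly suboptimal, and that there is no strong converse.
\item Section~\ref{sec:ub} gives the exact threshold when only upper bounds on $r$ and $d$ are known (Theorem~\ref{thm:ub}).
\end{itemize}

{\em Notation:} We write $\ell=\ln n$. Limits are taken as $n\to\infty$, $f\sim g$ means $f/g\to1$, and ``whp'' means with probability $1-o(1)$. In an i.i.d.\ design with parameter $p$, each item joins each pool independently with probability $p$.

\section{Model}\label{sec:model}

The items are $1,\dots,n$. The defectives and the inhibitors form disjoint sets $\cD$ and $\cI$ of sizes $d$ and $r$, and the other items are normal. A design is a list of pools $P_1,\dots,P_T$. The outcome $Y_t$ is $1$ (positive) if $P_t$ meets $\cD$ and misses $\cI$, and is $0$ otherwise. The decoder errs unless it outputs $(\cD,\cI)$. Our upper bounds use random designs and hold for every fixed $(\cD,\cI)$. Our lower bounds hold already for uniformly random $(\cD,\cI)$. Until Section~\ref{sec:ub}, $d$ and $r$ are known and
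\begin{equation}\label{eq:regime}
1\le d=o(r),\qquad \frac{\ln d}{\ln n}\to\alpha,\qquad \frac{\ln r}{\ln n}\to\theta<1 .
\end{equation}
The cases $\alpha=0$, $\alpha=\theta$ and $\theta=0$ are allowed. For $x>0$ and $0<s\le1$ put
\[
u(x)=-\ln(1-e^{-x}),\qquad \phi(x)=x\,h(e^{-x}),\qquad \psi_s(x)=x^2\big(1-e^{-su(x)}\big),\qquad \kappa_s=(1-s)\alpha+s\theta .
\]
The two terms in (\ref{eq:cstar}) are then $(1-\theta)/\phi(x)$ and $\kappa_s/\psi_s(x)$. We have $u'(x)=-1/(e^x-1)$ and $e^{-x}\le u(x)\le1/(e^x-1)$. Differentiation shows that
\begin{equation}\label{eq:int}
e^xh(e^{-x})=x+(e^x-1)u(x)=\int_0^xe^zu(z)\,dz .
\end{equation}
The integrand equals $\sum_{j\ge1}e^{-(j-1)z}/j$ and is decreasing. Hence
\begin{equation}\label{eq:compare}
\psi_s(x)/s\le x^2u(x)\le\phi(x).
\end{equation}

\begin{remark}\label{rem:values}
For $\theta\le0.39$, taking $s=1$ and the maximizer $x\approx1.72$ of $\phi$ gives $c^*=(1-\theta)/\max\phi\approx1.237(1-\theta)$. For $\theta\ge\frac12$, the second term of (\ref{eq:cstar}) is the larger one, by (\ref{eq:compare}). In that range
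\[
c^*(0,\theta)=\frac{\theta}{\max_x x^2u(x)}\approx1.708\,\theta,\qquad\text{while}\qquad c^*(\alpha,\theta)=\frac{e^2\theta}{4}\approx1.847\,\theta\quad\text{for }\alpha\ge\frac\theta4 .
\]
The last value is attained at $x=2$, $s=1$. It is optimal because $1-(1-t)^s\le st+(1-s)t^2$ on $[0,1]$, so that $\psi_s\le e^{-2}(1+3s)$.
\end{remark}

Besides the Chernoff bounds for binomial and hypergeometric variables, we use two elementary facts.
\begin{itemize}
\item[(F1)] A sum of independent indicators with mean $\mu$ is at least $t$ with probability at most $(e\mu/t)^t$. This is $n^{-\omega(1)}$ if $\mu=o(\ell)$ and $t=\Omega(\ell)$.
\item[(F2)] If each of a family of $[0,1]$-valued variables is correlated with at most $\Delta$ of them, itself included, then the variance of their sum is at most $\Delta$ times its mean.
\end{itemize}

\section{Review of Earlier Techniques}

The defectives can be found with a negligible number of tests.

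\begin{lemma}[{\cite[Section VI]{GEJS}}]\label{lem:def}
If $r\le R$ and $d\le D$, an i.i.d.\ design with parameter $\frac1{3(R+D)}$ and $T=O((R+D)\ell)$ tests identifies $\cD$ whp, in time $O(nT)$.
\end{lemma}

Indeed, a test containing a given item is positive with probability at least $\frac23$ if the item is defective, and at most $\frac13$ otherwise. Once $\cD$ is known, the tests that meet $\cD$ form a classical group testing instance for $\cI$, with the outcomes negated. The difficulty is that the pools must be chosen without knowing $\cD$.

We build on both halves of the solution of the classical problem in \cite{CGHL}. The design there is spatially coupled, an idea brought to pooling in \cite{ZKMZ}. The items are split into layers, and each test draws on a window of consecutive layers. The layers are decoded in order, starting from a seed, by a weighted count of unexplained tests. We use the same scheme and the same type of weights. We also use column matching \cite{CJSA}, a thresholded form of the definite defectives rule \cite{ABJ,CGHL}, pools from finite geometries and concatenation \cite{KS}, and Gallager's fractional moment bound \cite{Gal}.

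The lower bound of \cite{CGHL}, following \cite{MT,Ald}, uses a correlation inequality to find disguised items, whose types can be exchanged without changing any outcome. It first thins the population and sets aside large tests and items of large degree. In GTI, items of large degree cannot simply be set aside, because one such defective can activate many tests. We account for them separately. We also use a conditional form of Fano's inequality as in \cite{AS} (a channel coding approach was suggested in \cite{GEJS}), and exponential tilting as in \cite{SGB}.

\section{Pooling Design and Decoding Algorithm}\label{sec:up}

We first treat a {\em layered population}. It consists of disjoint sets $V_1,\dots,V_m$ of {\em units}, each of which is defective, an inhibitor or normal. Pools of units obey the GTI rule. Let $d_0,r_0$ be integers that satisfy (\ref{eq:regime}) in place of $d,r$, and put $T_0=r_0^2\ell/d_0$. Each layer $V_a$ has $(1+o(1))d_0$ defectives, which the decoder knows, and a set $\cJ_a$ of $(1+o(1))r_0$ inhibitors. Let $\cJ=\bigcup_a\cJ_a$. In Section~\ref{sec:items}, the units will be either items or groups of items.

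The next lemma cleans a rough estimate. The important point is that the errors left over lie in a set that does not depend on the estimate.

\begin{lemma}\label{lem:clean}
Fix $\gamma>0$. On a layer $V_a$ of size $n^{O(1)}$, take two i.i.d.\ designs with parameter $1/r_0$ and $\lceil\gamma T_0\rceil$ tests each. Let $S$ be a set of non-defective units of $V_a$, independent of these designs, with $|S\triangle\cJ_a|=o(r_0)$ whp. From $S$ and the outcomes one can compute a set $\tilde\cJ_a$ such that whp
\begin{equation}\label{eq:sandwich}
\cJ_a\setminus U_a\subseteq\tilde\cJ_a\subseteq\cJ_a,\qquad |U_a|\le r_0n^{-\gamma/100},
\end{equation}
where $U_a\subseteq\cJ_a$ depends only on the true types and the second design.
\end{lemma}
\begin{IEEEproof}
For a non-defective unit $v$, count the negative tests of design $i\in\{1,2\}$ that contain $v$, contain a defective and miss $S\setminus\{v\}$. Let $\Phi_i(S)$ be the set of $v$ whose count is at least $\gamma\ell/4$.

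Fix $S$ with $|S\triangle\cJ_a|=o(r_0)$. For $v\in\cJ_a$ the count is binomial with mean $(1+o(1))\gamma\ell/e$, so $\Pr\{v\notin\Phi_i(S)\}\le n^{-\gamma/60}$ by the Chernoff bound. For normal $v$ every counted test meets $\cJ_a\setminus S$. The mean is therefore $o(\ell)$, and (F1) applies. Thus whp $\Phi_i(S)\subseteq\cJ_a$ and $|\cJ_a\setminus\Phi_i(S)|\le r_0n^{-\gamma/100}$.

Set $\tilde\cJ_a=\Phi_2(\Phi_1(S))$ and $U_a=\cJ_a\setminus\Phi_2(\cJ_a)$, and apply the preceding conclusion to the inputs $S$, $\Phi_1(S)$ and $\cJ_a$. The first inclusion in (\ref{eq:sandwich}) follows from $\Phi_1(S)\subseteq\cJ_a$, because $\Phi_2$ reverses inclusions.
\end{IEEEproof}

Fix $x,c>0$ and $\epsilon\in(0,1)$. Put $\tau=(1-\epsilon)c\phi(x)$, and assume $|V_a|\le r_0n^\tau$ for all $a$. The design uses large integers $b$ and $k\le m$ and a small $\eta>0$, all constants. Let
\[
C=\lceil d_0n^\eta\rceil,\qquad B=bkd_0,\qquad L=\lceil bcx^2\ell/k\rceil,
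\]
and let $q$ be the least prime that is at least $r_0/(bxd_0)$. Then $q\to\infty$ and $Bq\sim kr_0/x$. The pools are formed as follows, with all random choices uniform and independent.
\begin{enumerate}
\item {\em Cells.} Each layer has $C$ cells. Each unit is placed, once and for all, in a random cell of its layer.
\item {\em Main tests.} A {\em window} is a set of $k$ cyclically consecutive layers. Each of the $m$ windows has $L$ {\em rounds}. In a round, each cell of the window is sent to one of $B$ {\em blocks}, and each unit of the window receives a point of the affine plane $\mathbb F_q^2$. For each block and each of the $q^2+q$ lines, one test pools the units of that block whose points lie on that line.
\item {\em Auxiliary tests.} Each layer has the two designs of Lemma~\ref{lem:clean} with $\gamma=\epsilon c/6$. Each layer $a<k$ also has an i.i.d.\ {\em seed} design with parameter $1/r_0$ and $\lceil3\tau T_0\rceil$ tests.
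\end{enumerate}

If a block contains a defective, call its first defective the {\em pivot}. The {\em probe} of a non-defective unit $v$ in such a block is the test whose line joins the points of $v$ and the pivot. If the two points coincide, take the vertical line through them. A unit whose block has no defective has no probe in that round. A probe is negative exactly when it meets $\cJ$.

The decoder uses a further small constant $\zeta>0$. It examines only non-defective units.
\begin{enumerate}
\item For $a<k$, let $S_a$ be the set of units of $V_a$ that lie in no positive seed test. Clean $S_a$ by Lemma~\ref{lem:clean} to obtain $\tilde\cJ_a$.
\item For $a=k,\dots,m$ in turn, score each $v\in V_a$ as follows. For $j=1,\dots,k$, each round of the window with layers $a-k+j,\dots,a+j-1$ (modulo $m$) contributes
\[
\begin{cases}
-\infty&\text{if the probe of $v$ is positive},\\
u(jx/k)&\text{if the probe of $v$ is negative and misses }\tilde\cJ_{a-k+j}\cup\dots\cup\tilde\cJ_{a-1},\\
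0&\text{otherwise, or if $v$ has no probe}.
\end{cases}
\]
Let $S_a$ be the set of units with total score at least $(1-\epsilon/2)c\phi(x)\ell$. Clean $S_a$ to obtain $\tilde\cJ_a$.
\item Output the set $\hat\cJ$ of units $v$ that have at least $\zeta\ell$ negative probes missing $\big(\bigcup_a\tilde\cJ_a\big)\setminus\{v\}$.
\end{enumerate}
The decoder makes a bounded number of passes over the unit--test incidence matrix.

\subsection{Error Analysis}

Whp the cells have two properties: every cell holds $o(q)$ inhibitors, and in each layer $(1+o(1))d_0$ cells hold a defective. For the first, use (F1) with $\mu=O(qn^{-\eta})$ and $t=\max\{\sqrt q,\,qn^{-\eta/2}\}$. For the second, the expected number of pairs of defectives sharing a cell is $O(d_0n^{-\eta})$. From now on we condition on such cells, so that the rounds are independent.

\begin{lemma}\label{lem:round}
Consider one round, a non-defective unit $v$ of its window, and a set $A\not\ni v$ of inhibitors of the window. The following hold uniformly in these choices. The probability $\lambda$ that $v$ has a probe is at least $1-e^{-1/b}-o(1)$. Whp the block of $v$ contains $\big(\frac{x|A|}{kr_0}+o(1)\big)q$ members of $A$. Finally,
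\[
\Pr\{v\text{ has a probe and it misses }A\}=\lambda\exp\Big(-\frac{x|A|}{kr_0}\Big)+o(1).
\]
\end{lemma}
\begin{IEEEproof}
If the cell of $v$ holds a defective, then $\lambda=1$. Otherwise $\lambda=1-(1-1/B)^{(1+o(1))kd_0}$. This gives the first claim.

Let $N_A$ be the number of members of $A$ in the block of $v$. Every other cell joins this block independently with probability $1/B$, and every cell holds $o(q)$ members of $A$. So $N_A$ has mean $|A|/B+o(q)$ and variance at most $o(q)|A|/B=o(q^2)$. Chebyshev's inequality gives the second claim.

Given the blocks and the points of $v$ and the pivot, the probe misses $A$ with probability $(1-1/q)^{N_A}$. The third claim follows.
\end{IEEEproof}

\begin{proposition}\label{prop:layer}
Fix $x>0$, $s\in(0,1]$ and $\epsilon\in(0,1)$. There are $b,k,m_0$, depending only on $x$ and $\epsilon$, with the following property. For all fixed $m\ge m_0$ and $c>0$, and all sufficiently small $\eta,\zeta$, the design has at most $(1+\epsilon)cmT_0$ tests for large $n$, and whp
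\[
\hat\cJ\subseteq\cJ,\qquad |\cJ\setminus\hat\cJ|^s\le n^{\kappa_s-(1-\epsilon)c\psi_s(x)} .
\]
\end{proposition}
\begin{IEEEproof}
By (\ref{eq:int}) we can choose $b$ and $k$ such that
\begin{equation}\label{eq:bk}
b(1-e^{-1/b})>1-\frac\epsilon8,\qquad \frac xk\sum_{j=1}^ke^{-x+jx/k}\,u(jx/k)>\Big(1-\frac\epsilon8\Big)h(e^{-x}).
\end{equation}
There are $mLB(q^2+q)\sim cmT_0$ main tests and $(1+o(1))\epsilon cmT_0/3$ cleaning tests. The seeds use at most $3kc\phi(x)T_0$ tests. So $m_0=\max\{k,9k\phi(x)/\epsilon\}$ gives the stated total.

The set $U=\bigcup_aU_a$ is independent of the main tests, and whp $|U|=o(r_0)$. We treat it as fixed when computing probabilities over the main tests.

{\em Step 1.} A seed test is positive and contains a given normal unit with probability $(1+o(1))d_0/(er_0^2)$. That unit therefore lies in $S_a$ with probability $n^{-3\tau/e+o(1)}$. Since $S_a\supseteq\cJ_a$ and $|V_a|\le r_0n^\tau$, whp $|S_a\triangle\cJ_a|=o(r_0)$. So (\ref{eq:sandwich}) holds whp for $a<k$.

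{\em Step 2.} Suppose that (\ref{eq:sandwich}) holds for all layers $a'<a$. Enlarging the sets $\tilde\cJ_{a'}$ can only lower a score. Hence the score of $v\in V_a$ lies between the score $\sigma^-$ computed with the sets $\cJ_{a'}$ and the score $\sigma^+$ computed with the sets $\cJ_{a'}\setminus U$. Each of $\sigma^\pm$ is a sum of $kL=O(\ell)$ independent terms.

Let $v$ be an inhibitor. Its probes are negative, so the terms of $\sigma^-$ are bounded. By Lemma~\ref{lem:round} and (\ref{eq:bk}),
\[
\E\sigma^-\ge L\big(1-e^{-1/b}-o(1)\big)\sum_{j=1}^ke^{-x(k-j)/k}u(jx/k)\ge(1-\epsilon/4)c\phi(x)\ell .
\]
The variance is $O(\ell)$, so $\sigma^-$ is below the threshold with probability $o(1)$.

Let $v$ be normal. By Lemma~\ref{lem:round}, the exponential of a term of $\sigma^+$ has mean
\[
1-\lambda e^{-x(k-j)/k}+\frac{\lambda\big(e^{-x(k-j)/k}-e^{-x}\big)}{1-e^{-jx/k}}+o(1)=1+o(1).
\]
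Thus $\E e^{\sigma^+}=n^{o(1)}$, and $\sigma^+$ reaches the threshold with probability at most $n^{-(1-\epsilon/2)c\phi(x)+o(1)}=o(n^{-\tau})$.

Markov's inequality now gives $|S_a\triangle\cJ_a|=o(r_0)$ whp. The set $S_a$ is independent of the cleaning designs of layer $a$. By Lemma~\ref{lem:clean} and induction, (\ref{eq:sandwich}) holds whp for all $m$ layers.

{\em Step 3.} Every probe counted for a normal unit meets $U$. By Lemma~\ref{lem:round}, this has probability $o(1)$ in each round. So (F1) gives $\hat\cJ\subseteq\cJ$ whp.

Call a probe of an inhibitor {\em private} if it contains no other inhibitor. Private probes are counted by the decoder. It therefore suffices to bound the number $Z$ of inhibitors with fewer than $\zeta\ell$ private probes.

Fix a small $\delta>0$. A round is {\em good} for a cell if the block of that cell contains a defective and at most $(x+\delta)q$ inhibitors. Let cell $g$ hold $r_g\geq1$ inhibitors and have $K_g$ good rounds. By Lemma~\ref{lem:round}, each of its $kL$ rounds is good with probability at least $1-e^{-1/b}-o(1)$.

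Condition on the blocks of all rounds. A given inhibitor of cell $g$ has a private probe in each good round independently, with probability at least $e^{-x-2\delta}$. Put $\rho=1-(1-\delta)e^{-x-2\delta}$. The number $X$ of its private probes satisfies $\E\delta^X\le\rho^{K_g}$, so $X<\zeta\ell$ has conditional probability at most $\delta^{-\zeta\ell}\rho^{K_g}$. The function $z\mapsto z^s$ is subadditive and concave. Splitting $Z$ by cells and applying Jensen's inequality given the blocks, we obtain
\begin{align*}
\E Z^s&\le\sum_g\E\big(r_g\,\delta^{-\zeta\ell}\rho^{K_g}\big)^s
\le\delta^{-\zeta\ell}(mC)^{1-s}|\cJ|^s\exp\big(-kL(1-e^{-1/b}-o(1))(1-\rho^s)\big)\\
&\le n^{\kappa_s+\eta+\zeta\ln(1/\delta)-(1-\epsilon/8)cx^2(1-\rho^s)+o(1)} .
\end{align*}
As $\delta\to0$, $x^2(1-\rho^s)\to\psi_s(x)$. Choose $\delta$, and then $\eta$ and $\zeta$, so small that the exponent is at most $\kappa_s-(1-\epsilon/2)c\psi_s(x)$. Markov's inequality completes the proof.
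\end{IEEEproof}

\subsection{From Layers to Items}\label{sec:items}

\begin{theorem}\label{thm:up}
Assume (\ref{eq:regime}) and let $c>c^*(\alpha,\theta)$. There is a random non-adaptive design with $T\le c\frac{r^2}{d}\ln n$ tests, and a decoder running in time $O(nT)$, whose error probability tends to zero uniformly in $(\cD,\cI)$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:def} finds $\cD$ with $O(r\ell)=o(r^2\ell/d)$ tests. Choose $c_1,x,s,\epsilon$ such that
\[
(1+4\epsilon)c_1<c,\qquad \tau_1:=(1-\epsilon)c_1\phi(x)>1-\theta,\qquad(1-\epsilon)c_1\psi_s(x)>\kappa_s .
\]

{\em Case $\alpha>0$.} Fix $m\ge m_0$ and put each item in a random layer. Whp this gives a layered population with $d_0=\lceil d/m\rceil$, $r_0=\lceil r/m\rceil$ and $|V_a|\le n\le r_0n^{\tau_1}$. Here $mT_0\sim r^2\ell/d$. Proposition~\ref{prop:layer}, with $c_1$ in place of $c$, gives $\hat\cJ=\cI$ whp.

{\em Case $\alpha=0$.} There may now be too few defectives to supply every layer, so each layer will be a hashed copy of the whole population. Put
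\[
\chi=(1-\epsilon)c_1\psi_s(x)/s,\qquad\gamma=\epsilon c_1,\qquad K=\lceil200/\gamma\rceil .
\]
By (\ref{eq:compare}), $\theta<\chi\le\tau_1$. Fix $m\ge m_0$ with $\chi(1-K/m)>\theta$ and $\tau_1/m<1-\theta$. Let each $V_a$ have $N=\lfloor rn^{\tau_1/m}\rfloor\le n$ units, and take independent uniformly random maps $f_a:\{1,\dots,n\}\to V_a$.

Since $d=n^{o(1)}$, whp no defective shares a unit with another defective or with an inhibitor. The expected number of inhibitors that share a unit with another inhibitor is $O(rn^{-\tau_1/m})$. So whp the sets $f_a(\cD)$ and $\cJ_a=f_a(\cI)$ define a layered population with $d_0=d$ and $r_0=r$. A pool of units is realized by pooling every item that has a unit in it, and this gives the same outcome. Proposition~\ref{prop:layer}, with $c_1/m$ in place of $c$, uses at most $(1+\epsilon)c_1r^2\ell/d$ tests. Whp it returns $\hat\cJ\subseteq\cJ$ with $|\cJ\setminus\hat\cJ|\le n^{\theta-\chi/m}$.

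Call layer $a$ {\em bad} for an inhibitor $i$ if $f_a(i)$ is outside $\hat\cJ$ or is shared with another inhibitor. Whp each layer is bad for at most $rn^{-\chi/m+o(1)}$ inhibitors. Condition on the design on units, the restrictions of the $f_a$ to $\cD$, and the multisets $\{f_a(i):i\in\cI\}$. These determine $\hat\cJ$. The assignments of the multisets to the inhibitors remain uniform, and independent for different $a$. So a given inhibitor has more than $m-K$ bad layers with probability at most $2^mn^{-\chi(1-K/m)+o(1)}=o(1/r)$. Hence whp every inhibitor has at least $K$ layers that are not bad.

Let $S$ be the set of non-defective items whose $m$ units all lie in $\hat\cJ$. Whp it contains all but $o(r)$ inhibitors. The expected number of normal items with all their units in $\cJ$ is at most $n(r/N)^m=n^{1-\tau_1+o(1)}=o(r)$. So whp $|S\triangle\cI|=o(r)$. Apply Lemma~\ref{lem:clean} to the population of items, using $(2\gamma+o(1))r^2\ell/d$ further tests. Whp this gives $\cI\setminus U'\subseteq\tilde\cI\subseteq\cI$, where $|U'|\le rn^{-\gamma/100}$ and $U'$ is independent of the maps $f_a$.

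The decoder outputs $\tilde\cI$ together with every non-defective item $i$ such that $f_a(i)\in\hat\cJ\setminus f_a(\tilde\cI)$ for at least $K$ values of $a$. An inhibitor outside $\tilde\cI$ meets this condition in every layer that is not bad for it, so it is output. A normal item can be output only if $f_a(i)\in f_a(U')$ for $K$ values of $a$. This has probability at most $2^m(|U'|/N)^K\le2^mn^{-2}$. So the output is $\cI$ whp.

In both cases there are $O(n)$ units and at most $(1+3\epsilon+o(1))c_1r^2\ell/d$ tests, which gives the bounds on $T$ and on the running time.
\end{IEEEproof}

\begin{remark}\label{rem:robust}
Once $\cD$ is known, the proof remains valid if $|\cI|\sim r$ instead of $|\cI|=r$.
\end{remark}

\section{Lower Bound for Non-Adaptive Pooling Designs}\label{sec:low}

For $\theta>0$ define
\[
G(w)=\sup_{0<s\le1}\frac{1-e^{-sw}}{\kappa_s}\quad(w\ge0),\qquad \psi(x)=x^2G(u(x))=\sup_{0<s\le1}\frac{\psi_s(x)}{\kappa_s}.
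\]
The function $G$ is increasing and $G(0)=0$. Also $G(w)\le w/\theta$, with equality if $\alpha=0$. We set $\phi(0)=\psi(0)=0$. We first record the analytic facts that are needed. Those that involve $G$ or $\psi$ assume $\theta>0$.

\begin{lemma}\label{lem:calc}
(i) $G$ is concave, and hence subadditive. (ii) The functions $xe^xu(x)$ and $xe^xG(u(x))$ are non-decreasing, and $xu(x)\le\frac12$. (iii) The functions $\phi$ and $\psi$ are uniformly continuous on $[0,\infty)$, non-increasing for $x\ge2$, and concave as functions of $x^2$ for $0\le x\le2$.
\end{lemma}
\begin{IEEEproof}
(i) If $\alpha=0$ then $G$ is linear, and if $\alpha=\theta$ then $G(w)=(1-e^{-w})/\theta$. Otherwise, the $s$-derivative of $(1-e^{-sw})/\kappa_s$ has the sign of $\alpha w-(\theta-\alpha)(e^{sw}-1-sw)$. So the unique maximizer satisfies $sw=\min\{w,\sigma(w)\}$, where $\sigma$ is the inverse of $z\mapsto\frac{\theta-\alpha}{\alpha}(e^z-1-z)$ on $[0,\infty)$. The function $\sigma$ is increasing and concave with $\sigma(0)=0$. Hence $sw$ is non-decreasing in $w$ and $s$ is non-increasing. By the envelope theorem $G'(w)=(s/\kappa_s)e^{-sw}$, which is therefore non-increasing.

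(ii) We have $(e^x-1)u\ge1-e^{-x}\ge x/(1+x)$. So the logarithmic derivative $1+\frac1x-\frac1{(e^x-1)u}$ of $xe^xu$ is non-negative. By (i), $G(u(x))/u(x)$ is also non-decreasing in $x$. Finally, $-\ln t\le(1-t)/\sqrt t$ on $(0,1)$. With $t=e^{-x}$ this gives $xu(x)=\ln t\,\ln(1-t)\le\sqrt{t(1-t)}\le\frac12$.

(iii) Both functions are continuous and tend to $0$ at $0$ and at $\infty$, so they are uniformly continuous. Each $\psi_s$ is a non-negative combination of the functions $x^2e^{-jx}$, $j\ge1$, which decrease for $x\ge2$. By (\ref{eq:int}),
\[
e^x\phi'(x)=x-x^2+(e^x-1)u+xu\le x-x^2+2\le0\qquad(x\ge2).
\]
A smooth function $f$ is concave in $x^2$ if $(f'/x)'\le0$. For $0<x\le2$ we have
\[
e^x\Big(\frac{\phi'}{x}\Big)'=x-2-u+u'-\frac1x-\frac{(e^x-1-x)u}{x^2}\le0,\qquad
\Big(\frac{(x^2u)'}{x}\Big)'=\frac{e^x\big(x-3(1-e^{-x})\big)}{(e^x-1)^2}\le0 .
\]
By (i), the function $(y,z)\mapsto yG(z/y)$ is concave, and it is non-decreasing in $z$. Substituting $y=x^2$ and $z=x^2u(x)$ shows that $\psi$ is concave in $x^2$.
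\end{IEEEproof}

\begin{lemma}\label{lem:tilt}
Let $\alpha>0$ and fix $\epsilon\in(0,1)$. Let $W=a+\sum_j\xi_jw_j$ be a finite sum, where $a,w_j\ge0$ and the $\xi_j$ are independent indicators of mean $\pi=o(1)$. If $a/\theta+\pi\sum_jG(w_j)\le(1-\epsilon)\ell$, then, uniformly in $a$ and the $w_j$,
\[
\E\min\{1,n^{\theta-\alpha}e^{-W}\}\ge n^{-(1-\epsilon/2)\alpha-o(1)} .
\]
\end{lemma}
\begin{IEEEproof}
Put $X=(\theta-\alpha)\ell-W$ and $\Lambda(s)=\ln\E e^{sX}$. For $0<s\le1$ we have $s\le\kappa_s/\theta$ and $1-e^{-sw}\le\kappa_sG(w)$. So for large $n$,
\[
\Lambda(s)\ge s(\theta-\alpha)\ell-sa-\frac{\pi}{1-\pi}\sum_j(1-e^{-sw_j})\ge s(\theta-\alpha)\ell-\Big(1-\frac\epsilon2\Big)\kappa_s\ell\ge-\Big(1-\frac\epsilon2\Big)\alpha\ell .
\]
Let $s$ minimize $\Lambda$ on $[\ell^{-1/4},1]$, and let $\E_s$ refer to the law with density $e^{sX-\Lambda(s)}$. Under this law the $\xi_j$ are independent with means at most $2\pi e^{-sw_j}$. Since $t^2e^{-t}\le2(1-e^{-t})$, the variance of $X$ is at most $4\pi s^{-2}\sum_j(1-e^{-sw_j})\le4\ell^{3/2}$.

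Let $f(t)=\max\{st,(s-1)t\}$, which is $1$-Lipschitz, and let $\mu=\E_sX=\Lambda'(s)$. By minimality, either $\mu=0$, or $s=1$ and $\mu\le0$, or $s=\ell^{-1/4}$ and $0\le\mu\le\ell$. In each case $f(\mu)\le\ell^{3/4}$, so $\E_sf(X)\le3\ell^{3/4}$. By Jensen's inequality,
\[
\E\min\{1,e^X\}=e^{\Lambda(s)}\,\E_se^{-f(X)}\ge\exp\big(\Lambda(s)-3\ell^{3/4}\big),
\]
which proves the lemma.
\end{IEEEproof}

For the next two lemmas, fix $c>0$ and let $(\cD,\cI)$ be uniformly random. Suppose that, along an infinite sequence of $n$, deterministic designs with $T\le cr^2\ell/d$ tests have error probability tending to zero.

The {\em load} of a set $A$ of items is $|A|r/n$. A test is {\em small} if its load is at most $\ell^2$, and {\em large} otherwise. An item is {\em heavy} if it lies in more than $\ell^4r/d$ small tests. By counting incidences, the set $\cH$ of heavy items has size at most $cn/\ell$. Let $x_t$ and $y_t$ be the loads of $P_t\setminus\cH$ and $P_t\cap\cH$.

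\begin{lemma}\label{lem:info}
$\displaystyle\frac{d}{r^2\ell}\sum_te^{-y_t}\big(y_t\ln2+\phi(x_t)\big)\ge1-\theta-o(1)$.
\end{lemma}
\begin{IEEEproof}
Let $X=(\cD,\cI\cap\cH)$. Given $X$, the set $\cI\setminus\cH$ is a uniform subset of known size $r_1\le r$ of a set of at least $n/2$ items, and $\E r_1\sim r$. So $H(\cI\mid X)\ge\E r_1\cdot\ln\frac n{2r}$. Fano's inequality gives
\begin{equation}\label{eq:fano}
\sum_tH(Y_t\mid X)\ge(1-\theta-o(1))\,r\ell .
\end{equation}
Write $v=x_t+y_t$, and fix a large constant $v_0$.

Suppose $v\le v_0$. Let $E_t$ be the event that $P_t$ contains a defective and no heavy inhibitor. It is determined by $X$ and is necessary for $Y_t=1$. Since $d=o(r)$ and $r=o(n)$, uniformly in such $t$,
\[
\Pr\{E_t\}=\tfrac dr\big(ve^{-y_t}+o(1)\big),\qquad\Pr\{Y_t=1\}=\tfrac dr\big(ve^{-v}+o(1)\big).
\]
The function $(y,z)\mapsto yh(z/y)$ is homogeneous, and is uniformly continuous on bounded parts of $\{0\le z\le y\}$. Hence
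\[
H(Y_t\mid X)\le\Pr\{E_t\}\,h\big(\Pr\{Y_t=1\mid E_t\}\big)=\tfrac dr\big(ve^{-y_t}h(e^{-x_t})+o(1)\big)\le\tfrac dr\big(e^{-y_t}(y_t\ln2+\phi(x_t))+o(1)\big).
\]

Suppose $v>v_0$. The probability that $P_t$ meets $\cD$ lies between $\frac12\min\{1,vd/r\}$ and $vd/r$. Conditioning first on $\cI$ gives $\Pr\{Y_t=1\}\le e^{-v}\min\{1,2vd/r\}$. So, given that $P_t$ meets $\cD$, the test is positive with probability at most $4e^{-v}$. Thus $H(Y_t\mid X)\le\frac dr\,v\,h(4e^{-v})$.

Insert both bounds in (\ref{eq:fano}). The lemma follows because $\sup_{v>v_0}v\,h(4e^{-v})\to0$ as $v_0\to\infty$.
\end{IEEEproof}

The summands in Lemma~\ref{lem:info} are bounded, so it already gives $T=\Omega(\frac{r^2}{d}\log n)$. The exact constant needs a second constraint on the same loads.

\begin{lemma}\label{lem:mask}
If $\theta>0$, then $\displaystyle\frac{d}{r^2\ell}\sum_te^{-y_t}\Big(\frac{y_t}{2\theta}+\psi(x_t)\Big)\ge1-o(1)$.
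\end{lemma}
\begin{IEEEproof}
Suppose that the left side is at most $1-4\epsilon$ along a subsequence, for some fixed $\epsilon\in(0,\frac14)$. We show that, with probability at least $\epsilon-o(1)$, some other pair of sets gives the same outcomes as $(\cD,\cI)$. A decoder succeeds on at most half of such pairs, so this is a contradiction.

{\em Step 1: Candidates.} Choose disjoint uniformly random sets $\cD^*$ and $\cI^*$ of {\em candidates}, of sizes $\lceil d\ell\rceil$ and $\lceil r\ell^6\rceil$. Give the candidates independent uniform labels in $[0,1]$. Let $\cD$ and $\cI$ be the $d$ members of $\cD^*$ and the $r$ members of $\cI^*$ with the smallest labels. This generates the uniform law of $(\cD,\cI)$. Put
\[
p=(1-\ell^{-3})\,r/|\cI^*|,\qquad\pi=(1+\ell^{-1})\,d/|\cD^*| .
\]
Let $\cI^-$ consist of the members of $\cI^*$ with label at most $p$. If $\alpha>0$, let $\cD^+$ consist of the members of $\cD^*$ with label at most $\pi$. If $\alpha=0$, let $\cD^+=\cD$. By the Chernoff bounds, whp $\cI^-\subseteq\cI$, $\cD\subseteq\cD^+$, no inhibitor has label above $\frac12$, and every large test contains two inhibitors.

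Call $i\in\cI^*$ {\em disguised} if every small test that contains $i$ and meets $\cD^+$ also meets $\cI^-\setminus\{i\}$. Suppose that the events just listed hold, that one disguised candidate has label at most $p$, and that another has label above $\frac12$. The first is an inhibitor, the second is normal, and exchanging their types changes no outcome. It suffices to find two such candidates with probability $\epsilon-o(1)$.

{\em Step 2: Exposing items of large degree.} Call a test {\em relevant} if it is small and meets $\cD^*$. The expected number of relevant tests is $O(r\ell^4)$. Call $(\cD^*,\cI^*)$ {\em typical} if the following hold.
\begin{itemize}
\item There are at most $r\ell^{9/2}$ relevant tests, and $|\cI^*\cap\cH|\le\ell^{-1/2}|\cI^*|$.
\item Every small test $t$ has at most $2\ell^3$ members in $\cD^*$. Moreover, $p|(P_t\cap\cI^*)\setminus\cH|$ and $p|P_t\cap\cI^*\cap\cH|$ are within $2/\ell$ of $x_t$ and $y_t$ respectively.
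\end{itemize}
The first property holds whp by Markov's inequality. The second fails for a given test with probability $e^{-\Omega(\ell^2)}$ by the Chernoff bounds. So the candidates are typical whp. In that case every small test has $O(\ell^8)$ members in $\cI^*$.

A member of $\cI^*$ is {\em exposed} if it is heavy or lies in more than $\ell^7$ relevant tests, and is {\em free} otherwise. A member of $\cD^*$ is {\em exposed} if it is heavy or if $\alpha=0$. Let $\cF$ consist of $\cD^*$, $\cI^*$ and the labels of all exposed candidates.

Let $e_t$ and $g_t$ be the numbers of exposed and free members of $P_t\cap\cI^*$. Let $\cR$ be the set of free items all of whose relevant tests have $g_t\ge\ell+1$. For typical candidates, counting incidences gives $|\cI^*\setminus\cR|=O(r\ell^{11/2})$. Hence $|\cR|\sim r/p$.

For a relevant test with $g_t\ge\ell+1$, put $z_t=p(g_t-1)$. Put $\omega_t=0$ if $P_t$ contains an exposed member of $\cI^-$, and $\omega_t=u(z_t)$ otherwise. For $i\in\cR$ and $j\in\cD^*$ define
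\[
w_{ij}=\sum_{t\text{ relevant}:\ i,j\in P_t}\omega_t,\qquad W_i=\sum_{j\in\cD^+}w_{ij}.
\]
Given $\cF$ and $\cD^+$, a relevant test containing $i$ meets $\cI^-\setminus\{i\}$ with probability at least $e^{-\omega_t}$. These events are increasing in the independent indicators of the free items being in $\cI^-$. Such events are positively correlated by Harris's inequality \cite{Har}, so
\begin{equation}\label{eq:harris}
\Pr\{i\text{ is disguised}\mid\cF,\cD^+\}\ge e^{-W_i}.
\end{equation}

{\em Step 3: Averaging.} For $i\in\cR$ define the following quantity, which is determined by $\cF$:
\[
Q_i=\frac1\theta\sum_{j\in\cD^+\text{ exposed}}w_{ij}\ +\ \pi\sum_{j\in\cD^*\text{ not exposed}}G(w_{ij}).
\]
Write $G_j(w)=w/\theta$ for heavy $j$, and $G_j=G$ for other $j$. These two functions coincide when $\alpha=0$. Fix typical candidates. Each $j\in\cD^*$ lies in $\cD^+$ with probability at most $\pi$, independently of the labels in $\cI^*$. By subadditivity of $G$,
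\begin{equation}\label{eq:sumQ}
\E\Big[\sum_{i\in\cR}Q_i\ \Big|\ \cD^*,\cI^*\Big]\le\pi\sum_t\ \sum_{j\in P_t\cap\cD^*}g_t(1-p)^{e_t}G_j(u(z_t)),
\end{equation}
where $t$ ranges over the relevant tests with $g_t\ge\ell+1$. For these tests,
\[
g_t\le(1+1/\ell)\,z_t/p,\qquad pe_t+z_t=x_t+y_t+O(1/\ell),\qquad z_t\le x_t':=x_t+2/\ell .
\]
The last inequality holds because free items are not heavy. Lemma~\ref{lem:calc}(ii) now gives
\[
g_t(1-p)^{e_t}G_j(u(z_t))\le\frac{1+o(1)}p\,e^{-x_t-y_t}\,z_te^{z_t}G_j(u(z_t))\le\frac{1+o(1)}p\,e^{-y_t}\,x_t'\,G_j(u(x_t')).
\]
The right side does not depend on the choice of the candidates. We also have $\pi\E|P_t\cap\cD^*\cap\cH|=(1+1/\ell)y_td/r$, and the same holds with $x_t$ for the items outside $\cH$. Average (\ref{eq:sumQ}) over the candidates, and use $xu(x)\le\frac12$ and the uniform continuity of $\psi$. For large $n$ this yields
\[
\E\Big[\frac{\mathbf 1\{\text{typical}\}}{|\cR|}\sum_{i\in\cR}Q_i\Big]\le(1+o(1))\frac d{r^2}\sum_te^{-y_t}\Big(\frac{y_t}{2\theta}+\psi(x_t')\Big)\le(1-3\epsilon)\ell .
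\]
By Markov's inequality, with probability at least $\epsilon-o(1)$ the candidates are typical and the average of the $Q_i$ is at most $(1-2\epsilon)\ell$. Condition on such an $\cF$. Then $\cR'=\{i\in\cR:Q_i\le(1-\epsilon)\ell\}$ has at least $\epsilon|\cR|=n^{\theta+o(1)}$ members.

{\em Step 4: Revealing the defectives.} We claim that $Z=\sum_{i\in\cR'}e^{-W_i}$ is $n^{\Omega(1)}$ whp. If $\alpha=0$, then $W_i=\theta Q_i$, so $Z\ge n^{\epsilon\theta-o(1)}$.

If $\alpha>0$, put $F_i=\min\{1,n^{\theta-\alpha}e^{-W_i}\}$. By Lemma~\ref{lem:tilt}, $\sum_{i\in\cR'}F_i$ has mean $\mu\ge n^{\theta-\alpha+\epsilon\alpha/2-o(1)}$. Each $F_i$ depends on the labels of at most $2\ell^{10}$ unexposed members of $\cD^*$. Each of these lies in at most $\ell^4r/d$ small tests, and so affects $O(\ell^{12}r/d)$ of the $F_i$. By (F2), the variance of the sum is at most $n^{\theta-\alpha+o(1)}\mu=o(\mu^2)$. Thus whp $Z\ge n^{\alpha-\theta}\mu/2\ge n^{\epsilon\alpha/2-o(1)}$.

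{\em Step 5: Revealing the inhibitors.} Condition also on a $\cD^+$ with $Z=n^{\Omega(1)}$. Whether $i\in\cR'$ is disguised does not depend on its own label. By (\ref{eq:harris}), the expected number of disguised members of $\cR'$ with label at most $p$ is at least $pZ=n^{\Omega(1)}$. The expected number with label above $\frac12$ is at least $Z/2$. Each indicator in these counts depends on $O(\ell^{15})$ labels of free items, and each such label affects $O(\ell^{15})$ indicators. By (F2) and Chebyshev's inequality, both counts are positive whp, as required in Step 1.
\end{IEEEproof}

\begin{theorem}\label{thm:low}
Assume (\ref{eq:regime}) and let $0<c<c^*(\alpha,\theta)$. For every sequence of non-adaptive designs with $T\le c\frac{r^2}{d}\ln n$ tests, deterministic or random, and all decoders, the error probability for uniformly random $(\cD,\cI)$ is bounded away from zero for large $n$.
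\end{theorem}
\begin{IEEEproof}
Suppose that the error probability tends to zero along a subsequence. By fixing their randomness, we may take the designs and decoders to be deterministic. Add empty pools so that $T\sim cr^2\ell/d$.

Define a probability measure $\nu$ on $[0,2]$ as follows. For each $t$, put mass $e^{-y_t}/T$ at $\min\{x_t,2\}$ and mass $y_te^{-y_t}/T$ at $2$. Since $(1+y)e^{-y}\le1$, the total so far is at most one. Put the rest at $0$.

Let $\theta>0$. We have $\phi(2)>0.79>\ln2$ and $\psi(2)\ge4e^{-2}/\theta>1/(2\theta)$, and both functions are non-increasing beyond $2$. So Lemmas~\ref{lem:info} and~\ref{lem:mask} give
\[
c\int\phi\,d\nu\ge1-\theta-o(1),\qquad c\int\psi\,d\nu\ge1-o(1).
\]
Let $\bar x=(\int x^2\,d\nu)^{1/2}$. By Lemma~\ref{lem:calc}(iii) and Jensen's inequality, $\phi(\bar x)\ge\int\phi\,d\nu$ and $\psi(\bar x)\ge\int\psi\,d\nu$. Any limit point $x$ of $\bar x$ therefore satisfies $c\phi(x)\ge1-\theta$ and $c\psi(x)\ge1$. Hence $x>0$ and
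\[
c\ge\max\Big\{\frac{1-\theta}{\phi(x)},\ \inf_{0<s\le1}\frac{\kappa_s}{\psi_s(x)}\Big\}\ge c^*(\alpha,\theta),
\]
a contradiction. If $\theta=0$, then $\kappa_s=0$ and the argument for $\phi$ alone suffices.
\end{IEEEproof}

\begin{remark}
An i.i.d.\ design needs $c\ge e^2\theta/4$, whatever its parameter $p$. By Remark~\ref{rem:values}, it is thus strictly suboptimal for $\alpha=0$ and $\theta\ge\frac12$. To see the claim, let $c<e^2\theta/4$. A test contains a given inhibitor, a defective and no other inhibitor with probability at most $dp^2(1-p)^{r-1}\le(4e^{-2}+o(1))d/r^2$. So each inhibitor has no such test with probability at least $n^{-\theta+\Omega(1)}$. These events are pairwise negatively correlated, and whp one of them occurs. By the same estimate and Markov's inequality, the number $M$ of positive tests satisfies $Mp/(1-p)\le\theta\ell$ with probability bounded away from zero. Each normal item then avoids all positive tests independently, with probability $(1-p)^M\ge n^{-\theta}$. Whp one does, and it can be exchanged with that inhibitor.
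\end{remark}

\begin{remark}
In contrast with the classical problem \cite{CGHL}, the error probability need not tend to one below the threshold, however small $c>0$ is. Take $\lfloor\delta r/d\rfloor$ disjoint random sets of $\lfloor n/r\rfloor$ items, for a small constant $\delta$. Test each set alone, and also joined to each pool of a classical design that finds $r$ items whp with $O(r\ell)$ tests \cite{CJSA}. By inclusion--exclusion, some set is positive with probability at least $\delta/e-\delta^2/2-o(1)$. Its copy of the classical design then reveals $\cI$ whp. Together with Lemma~\ref{lem:def}, this uses $O(\delta r^2\ell/d)$ tests.
\end{remark}

\section{GTI when Only Upper Bounds Are Known}\label{sec:ub}

Suppose now that the designer knows only that $0\le r\le R$ and $1\le d\le D$. As in \cite{GEJS}, the error probability is maximized over these values of $r$ and $d$.

\begin{theorem}\label{thm:ub}
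Let $1\le D=o(R^2)$, $D=o(n)$ and $\ln R/\ln n\to\theta<1$. If $c>c^*(0,\theta)$, then $T\le cR^2\ln n$ non-adaptive tests and an $O(nT)$-time randomized decoder achieve vanishing error probability. If $c<c^*(0,\theta)$, no non-adaptive design with that many tests does.
\end{theorem}
\begin{IEEEproof}
The lower bound is Theorem~\ref{thm:low} with $d=1$ and $r=R$.

For the upper bound, we use three designs. The first is that of Lemma~\ref{lem:def}. It has $o(R^2\ell)$ tests and finds $\cD$ whp. Let $j$ be the first defective.

The second is an i.i.d.\ design with parameter $1/R$ and $\lceil R\ell\rceil$ tests. Whp $(1+o(1))\ell$ of them contain $j$. Each of those is positive independently, with probability $(1-1/R)^r=e^{-r/R}+o(1)$. The positive fraction therefore yields an integer $\hat r\in[0,R]$ with $|\hat r-r|=o(R)$ whp.

The third is the design of Theorem~\ref{thm:up} for one defective and $R$ inhibitors, with a constant strictly between $c^*(0,\theta)$ and $c$. The decoder draws disjoint uniformly random sets $A_1,A_2$, each of $R-\hat r$ items other than $j$. Since $R=o(n)$, whp $|\cI\cup A_i|\sim R$ for $i=1,2$. Consider the instance whose only defective is $j$ and whose inhibitors are $\cI\cup A_i$. A test is positive in it exactly when the test contains $j$, misses $A_i$ and has a positive actual outcome. So the decoder can compute the outcomes of this instance. By Remark~\ref{rem:robust}, it recovers $\cI\cup A_i$ whp. The intersection of the two recovered sets is $\cI$.
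\end{IEEEproof}

\section{Conclusion}

The number of non-adaptive tests needed to classify all items with vanishing error probability was determined, including its leading constant, in two settings:
\begin{itemize}
\item known $d=o(r)$, with $r=n^{\theta+o(1)}$ and $\theta<1$;
\item known upper bounds $D=o(R^2)$, with $R=n^{\theta+o(1)}$ and $\theta<1$.
\end{itemize}
In both, the optimum over all designs is reached with decoding time $O(nT)$. We have not treated the leading constant for $r=O(d)$, the boundary case $\theta=1$, or the problem of finding the defectives alone. Since there is no strong converse, the best success probability below the threshold is a further natural question.

\begin{thebibliography}{99}
\bibitem{Dor} R. Dorfman, ``The detection of defective members of large populations,'' {\em Ann. Math. Statist.}, vol. 14, 1943.
\bibitem{FKKM} M. Farach, S. Kannan, E. Knill and S. Muthukrishnan, ``Group testing problems with sequences in experimental molecular biology,'' in {\em Proc. Compression and Complexity of Sequences}, 1997.
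\bibitem{CCF} H. Chang, H.-B. Chen and H.-L. Fu, ``Identification and classification problems on pooling designs for inhibitor models,'' {\em J. Comput. Biol.}, vol. 17, 2010.
\bibitem{GEJS} A. Ganesan, J. Ebrahimi, S. Jaggi and V. Saligrama, ``Non-adaptive group testing with inhibitors,'' arXiv:1410.8440, 2014.
\bibitem{BKKE} T. V. Bui, M. Kuribayashi, T. Kojima and I. Echizen, ``Sublinear decoding schemes for non-adaptive group testing with inhibitors,'' arXiv:1805.11748, 2018.
\bibitem{MF} Y. Mizunuma and Y. Fujiwara, ``Asymptotic rate bounds and constructions for the inclusive variant of disjunct matrices,'' arXiv:2601.09362, 2026.
\bibitem{GJS} A. Ganesan, S. Jaggi and V. Saligrama, ``Learning immune-defectives graph through group tests,'' arXiv:1503.00555, 2015.
\bibitem{CGHL} A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick, ``Optimal group testing,'' in {\em Proc. COLT}, 2020; arXiv:1911.02287.
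\bibitem{ZKMZ} P. Zhang, F. Krzakala, M. M\'ezard and L. Zdeborov\'a, ``Non-adaptive pooling strategies for detection of rare faulty items,'' arXiv:1302.0189, 2013.
\bibitem{CJSA} C. L. Chan, S. Jaggi, V. Saligrama and S. Agnihotri, ``Non-adaptive group testing: Explicit bounds and novel algorithms,'' {\em IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{ABJ} M. Aldridge, L. Baldassini and O. Johnson, ``Group testing algorithms: Bounds and simulations,'' {\em IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{KS} W. H. Kautz and R. C. Singleton, ``Nonrandom binary superimposed codes,'' {\em IEEE Trans. Inf. Theory}, vol. 10, 1964.
\bibitem{Gal} R. G. Gallager, ``A simple derivation of the coding theorem and some applications,'' {\em IEEE Trans. Inf. Theory}, vol. 11, 1965.
\bibitem{MT} M. M\'ezard and C. Toninelli, ``Group testing with random pools: Optimal two-stage algorithms,'' {\em IEEE Trans. Inf. Theory}, vol. 57, 2011.
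\bibitem{Ald} M. Aldridge, ``Individual testing is optimal for nonadaptive group testing in the linear regime,'' {\em IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{AS} G. K. Atia and V. Saligrama, ``Boolean compressed sensing and noisy group testing,'' {\em IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{SGB} C. E. Shannon, R. G. Gallager and E. R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels. I,'' {\em Inform. Control}, vol. 10, 1967.
\bibitem{Har} T. E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' {\em Proc. Cambridge Philos. Soc.}, vol. 56, 1960.
\end{thebibliography}

\end{document}
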